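\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\title{\LARGE\bf Random incidence matrices:\\ percolation seen from the moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newtheorem{theorem}{Theorem}

\begin{document}
\maketitle

\begin{abstract}
The moments $\mu_k$ of the limiting spectral density of a random graph are
polynomials in the average connectivity $\al$, so none of them is singular
at the percolation threshold. We consider the increments
$\nu_k=d(\al\mu_k)/d\al$ produced by the addition of one vertex, and ask
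whether they are the moments of a positive measure. We prove that they are
if and only if $\al\le1$. The Hankel determinant
$\det(\nu_{i+j})_{0\le i,j\le n}$ has no zero in $(0,1]$. For some $c>0$
and all large $n$, it has at least $c\log n/\log\log n$ zeroes, counted
with multiplicity, between $1$ and $1+n^{-c/\log\log n}$. The same
threshold decides whether the Lyapunov exponent of the Poisson tree obeys a
Thouless formula with a positive measure. By contrast, the complex zeroes
of the even moments themselves can accumulate only on the half-line
$\al\le0$.
\end{abstract}

\section{Introduction}

A random graph on $N$ vertices, in which each edge is present with
probability $p=\al/N$, is the mean field model of a conductor with broken
bonds. Its incidence (or adjacency) matrix $M$ plays the role of the
hamiltonian. The geometry changes abruptly at $\al=1$, where a giant
component appears~\cite{er}, and one would like to know how this is
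recorded in the spectrum.

Bauer and Golinelli~\cite{bg} computed the moments $\mu_k$ of the limiting
spectral density $\rho_\al$. They are polynomials in $\al$ with non-negative
coefficients, which count walks on trees and show no sign of a threshold.
These authors searched numerically for complex zeroes of the moments, or of
related quantities, that would approach the real axis. The search was
inconclusive, and they left open whether moments of large order feel the
transition.

Much has been learned about $\rho_\al$ since then. Its existence is
established in~\cite{ksv}, and it is the average spectral measure at the
root of a Poisson Galton--Watson tree~\cite{bl}. Its delta peaks are
described in~\cite{bls,salez}, and the anomaly at $\al=e$ is explained
in~\cite{cs}. Expansions at large $\al$ and generating functions for the
tree walks are obtained in~\cite{em,hp}. The result closest to ours is that
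of Bordenave, Sen and Vir\'ag~\cite{bsv}: $\rho_\al$ has a continuous part
if and only if $\al>1$. The onset of absolutely continuous spectrum is
studied in~\cite{ac}. However, no finite list of moments can certify the
presence of a continuous part, since such a list is always matched by a
measure with finite support.

Our aim is to find the threshold in the polynomials of~\cite{bg}
themselves. We add one vertex to the graph, keeping $p$ fixed. This creates
one eigenvalue and displaces the others, and we ask \emph{whether the
average number of eigenvalues increases in every part of the spectrum}.
The average increment of $\Tr M^k$ tends to $\nu_k=d(\al\mu_k)/d\al$, so
the question is whether the $\nu_k$ are the moments of a positive measure.

Two known cases suggest that they always are. At $\al=1$ they are the
moments of the spectrum of large random trees~\cite{golinelli}. For
$\al\to\infty$ they give, after rescaling, the arcsine law, which governs
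the interlacing of a dense random matrix with its minor~\cite{kerov}. We
show that the answer is nevertheless negative for every $\al>1$, and
positive for every $\al\le1$. Failure of positivity is always visible on
finitely many moments. We thus obtain explicit polynomials with integer
coefficients whose smallest positive zeroes decrease to the percolation
threshold, and we bound the speed of convergence from above.

Section 2 defines the model and collects some facts on trees. Section 3
introduces the increments and treats $\al\le1$. Section 4, the main part of
the paper, treats $\al>1$. Section 5 shows that the zeroes of the moments
themselves stay away from every positive connectivity.

\section{The model}

We denote by a bar the average over the random graph. A \emph{normalized
walk} is a closed walk whose vertices are labeled in order of first
appearance. We take from~\cite{bg} the formula
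\begin{equation}\label{eq:walks}
  \overline{\Tr M^k}=\sum_W N(N-1)\cdots(N-|V|+1)\,p^{|E|},
\end{equation}
where $W$ runs over normalized walks of $k$ steps, with vertex set $V$ and
edge set $E$. Only walks on trees contribute to
$\mu_k=\lim N^{-1}\overline{\Tr M^k}$ at fixed $\al>0$. Odd moments vanish,
and
\begin{equation}\label{eq:moments}
  \mu_{2k}=\sum_l\CI_{k,l}\,\al^l,\qquad
  \CS_{k,l}\le\CI_{k,l}\le4^l\CS_{k,l}.
\end{equation}
Here $\CI_{k,l}$ counts the normalized walks of $2k$ steps that cover a
tree with $l$ edges, and $\CS_{k,l}\le l^k/l!$ is the Stirling number of
the second kind. The bounds are proved in~\cite{bg}.

Let $\CT$ be the Galton--Watson tree with root $o$ in which each vertex has
a Poisson number of sons, of mean $\al$. We write $\CT_j$ for the ball of
radius $j$ around $o$, $Z_j$ for the number of vertices at distance $j$, and
$\E$ for the expectation. We use three standard properties.
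\begin{itemize}
\item[(a)] A rooted tree with $l$ edges has on average $\al^l$ injective,
root-preserving embeddings in $\CT$.
\item[(b)] The tree is unimodular~\cite{al}. In particular, for a
non-negative function $\Theta$ of rooted trees,
$\E\sum_{v:\,\dist(o,v)=j}\Theta(\CT,v)=\E[Z_j\,\Theta(\CT,o)]$.
\item[(c)] For bounded $\al$ and $j\ge1$, $\E|\CT_j|^3\le e^{O(j)}$.
\end{itemize}

A finite forest and its incidence matrix are denoted by the same letter.
The norm $\|F\|$ is the largest eigenvalue. It is at most the square root
of the number of edges, and at most twice the square root of the maximal
degree. We shall also need a \emph{star decomposition}, of the kind used
in~\cite{ks}: \emph{if at most $b$ vertices of $F$ have degree larger than
$a$, then the edges of $F$ split into vertex-disjoint stars centered at
these vertices and a remainder of norm at most $2\sqrt a+\sqrt{2b}$.}

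To see this, call these vertices big and the others small. The edges
between small vertices form a forest of norm at most $2\sqrt a$. As there
are no loops, at most $b$ small vertices have two or more big neighbors.
Together with the big vertices, they span at most $2b$ edges. All other
edges form the stars.

Finally, for a finite rooted tree put $g_F(z)=(z-F)^{-1}_{oo}$. If the
$F_i$ are the subtrees of the sons of the root, then
\begin{equation}\label{eq:rec}
  g_F(z)=\frac{\det(z-(F-o))}{\det(z-F)}=\frac1{z-\sum_ig_{F_i}(z)} .
\end{equation}
An off-diagonal entry $(z-F)^{-1}_{xy}$ is the product of $\dist(x,y)+1$
such functions, one for the subtree of each vertex of the path from $x$ to
$y$, the tree being rooted at $x$.

\section{Adding a vertex}

In this section we express the increments on the Poisson tree, and prove
their positivity up to the threshold.

At fixed $p$, Eq.~(\ref{eq:walks}) shows that the change of
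$\overline{\Tr M^k}$ from $N$ to $N+1$ vertices converges, when
$Np\to\al$, to
\[
  \nu_k=\frac{d}{d\al}(\al\mu_k),\qquad
  \nu_{2k}=\sum_l(l+1)\,\CI_{k,l}\,\al^l .
\]
The first even increments are
\[
 \nu_0=1,\quad\nu_2=2\al,\quad\nu_4=2\al+6\al^2,\quad
 \nu_6=2\al+18\al^2+20\al^3 .
\]
We define
\[
  H_n(\al)=(\nu_{i+j})_{0\le i,j\le n},\qquad D_n(\al)=\det H_n(\al),
\]
and we call $\tau$ the linear form on polynomials such that
$\tau(x^k)=\nu_k$. Then $H_n$ is the matrix of the hermitian form
$\tau(|P|^2)$ on polynomials of degree at most $n$ in a real variable.

For a finite rooted tree $F$ and a function $f$, set
\[
  \Phi_f(F)=\Tr f(F)-\Tr f(F-o).
\]
When $f=x^k$, this counts the closed walks of $k$ steps that visit $o$.
Such a walk is specified by a normalized walk on a tree with $l$ edges, by
the choice of which of its $l+1$ vertices is sent to $o$, and by an
embedding. Hence, by (a),
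\begin{equation}\label{eq:tau}
  \tau(f)=\E\,\Phi_f(\CT_j)\qquad\text{for polynomials of degree at most }2j.
\end{equation}

\begin{theorem}\label{th:sub}
For $0<\al\le1$, the $\nu_k$ are the moments of a probability measure
$\tau_\al$, and every $H_n(\al)$ is positive definite.
\end{theorem}

For $\al<1$, the size of $\CT$ has finite moments of all orders. The forest
$\CT-o$ consists of a Poisson number of independent copies of $\CT$. So
Eq.~(\ref{eq:tau}) becomes
\begin{equation}\label{eq:sub}
  \tau(f)=(1-\al)\,\E\,\Tr f(\CT),
\end{equation}
which defines a positive measure, of mass $\nu_0=1$. By
Eq.~(\ref{eq:moments}), $\nu_{2k}\le(Ck)^k$ for bounded $\al$, so that
Carleman's criterion holds. Therefore $\tau_\al$ converges, as
$\al\uparrow1$, to a measure $\tau_1$ with moments $\nu_k(1)$. For every
$l$ we have $\nu_{2k}\ge\al^l\CS_{k,l}$, and $\CS_{k,l}\sim l^k/l!$ for
large $k$. So the support of $\tau_\al$ is unbounded, and $\tau(|P|^2)>0$
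for $P\neq0$. This proves the theorem.

The factor $1-\al$ in Eq.~(\ref{eq:sub}) suggests what happens beyond the
threshold, but the trace is then infinite and the formula is lost.
Moreover, the leading coefficient of $\nu_{2k}$ is $\binom{2k}{k}$, because
$\CI_{k,k}$ is the Catalan number. These are the moments of the arcsine
law, so each fixed $H_n$ is positive definite again for large $\al$.

\section{Average connectivity $\al>1$}

In this section we prove the following.

\begin{theorem}\label{th:super}
For every $A\ge2$ there is $c>0$ such that, for all large $n$ and all $\al$
with
\[
  1+n^{-c/\log\log n}\le\al\le A,
\]
the matrix $H_n(\al)$ has at least $c\log n/\log\log n$ negative
eigenvalues. Consequently:
\begin{itemize}
\item for no $\al>1$ are the $\nu_k$ the moments of a positive measure;
\item for large $n$, $D_n$ has at least $c\log n/\log\log n$ zeroes in
$(1,\,1+n^{-c/\log\log n})$, counted with multiplicity.
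\end{itemize}
\end{theorem}

The last assertion follows from the first one and Theorem~\ref{th:sub}.
Indeed, each ordered eigenvalue that has become negative has vanished on
the way, and the order of a zero of $D_n$ is at least the dimension of the
kernel of $H_n$. As $H_n$ is a submatrix of $H_{n+1}$, the smallest
positive zero of $D_n$ is non-increasing in $n$, and its limit is $1$.

\subsection{General considerations}

We look at a narrow window around $\la=\sqrt d$, the largest eigenvalue of
the star with $d$ leaves. Eigenvalues in this window come from vertices of
degree close to $d$. We shall see that finite trees contribute with a
factor $1-\al$, as in Eq.~(\ref{eq:sub}). Deep trees contribute with the
opposite sign, but they must satisfy one condition per generation to hit
the window.

The expansion of a large eigenvalue in terms of the neighborhood of a
vertex of large degree is used in~\cite{hm}. The tree recursion is used
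in~\cite{adk} to show that such eigenvalues do not concentrate. Here the
connectivity is bounded, and we need an estimate that beats the exponential
growth of the tree.

Two integers $m\ge4$ and $K\ge1$, depending only on $A$, will be chosen
below. For a large integer $d$ we set
\[
  \ell=Kmd,\qquad \eta=d^{-\ell-2d},\qquad r=\ell+5d,\qquad s=5r,
\]
\[
  z=\la+i\eta,\qquad \chi(x)=\frac{\eta^2}{(x-\la)^2+\eta^2}.
\]
Our goal is the inequality
\begin{equation}\label{eq:goal}
  \E\,\Phi_\chi(\CT_j)\le-e^{-3Ad}\,d^{-d}
  \qquad\text{for } j>s,\quad 1+e^{-d}\le\al\le A .
\end{equation}
Implicit constants may depend on $A$, $m$ and $K$, but not on $d$, $j$ or
$\al$.

By Eq.~(\ref{eq:rec}), $\Phi_{1/(z-x)}=-g'/g$, evaluated at $z$. The
spectral representation of $g$ gives $|g'|\le|\im g|/\eta$. So, for every
finite rooted tree,
\begin{equation}\label{eq:phi}
  |\Phi_{1/(z-x)}|\le\frac1\eta,\qquad
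  \Phi_\chi=\eta\,\im\frac{g'}{g},\qquad|\Phi_\chi|\le1 .
\end{equation}

We call a forest \emph{tame} if its norm is at most $0.97\la$. Subforests
of a tame forest are tame. The product formula for the resolvent gives
\begin{equation}\label{eq:decay}
  |(\zeta-F)^{-1}_{xy}|\le(50/\la)^{\dist(x,y)+1}
  \qquad\text{for $F$ tame and }\re\zeta\ge0.99\la .
\end{equation}

\subsection{Reduction to a single hub}

A \emph{hub} is a vertex of degree at least $0.9d$. Let $\CG$ be the event
that $\CT_s$ contains at most one hub, and fewer than $2\cdot10^4$ vertices
of degree larger than $10^{-4}d$.

To estimate its probability, fix an integer $b$, and suppose that $b$
vertices of $\CT_s$ have degree at least $a$, where $a$ is of order $d$.
Together with $o$ they span a subtree with at most $bs$ edges, in which each
of them has degree at most $b+1$. There are $e^{O(d)}$ possible marked
subtrees. We attach $a-b-1$ further leaves to each marked vertex and apply
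(a). The probability is then at most $e^{O(d)}/(a-b-1)!^{\,b}$. Applied to
the two conditions, this gives
\begin{equation}\label{eq:good}
  \Prob(\CG^c)\le e^{O(d)}d^{-1.8d}.
\end{equation}
On $\CG$, every subforest of $\CT_s$ without a hub is tame, by the star
decomposition and because $\sqrt{0.9}+0.02<0.97$.

\medskip
We first show that, on $\CG$, the generations beyond $s$ can be ignored.
Let $|\zeta-z|\le\eta/2$ and $G=(\zeta-\CT_s)^{-1}$. If there is a hub $v$,
let $G^{(v)}$ be the resolvent of the tame forest $\CT_s-v$, extended by
zero. The Schur complement formula reads
\[
  G_{xy}=G^{(v)}_{xy}+\psi_x\,G_{vv}\,\psi_y ,
\]
where $\psi_v=1$, and otherwise $\psi_x$ is the entry of $G^{(v)}$ between
$x$ and the neighbor of $v$ closest to $x$. By Eq.~(\ref{eq:decay}),
$|\psi_x|\le(50/\la)^{\dist(x,v)}$. So, with or without a hub,
\[
  |G_{oy}|\le3\eta^{-1}(50/\la)^s\qquad\text{when }\dist(o,y)=s .
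\]
We apply the resolvent identity twice to the $Z_{s+1}$ edges that leave
$\CT_s$, and bound the resolvent of $\CT_j$ by $2/\eta$. The term of first
order vanishes, and we find
\[
  |g_{\CT_j}(\zeta)-g_{\CT_s}(\zeta)|\le18\,\eta^{-3}Z_{s+1}(2500/d)^s .
\]
Cauchy's formula bounds the difference of the derivatives at $z$, and
Eq.~(\ref{eq:rec}) gives $|1/g(z)|\le|z|+Z_1/\eta$. With
Eq.~(\ref{eq:phi}) and $\eta\ge d^{-r}$, we obtain on $\CG$
\begin{equation}\label{eq:cut}
  |\Phi_\chi(\CT_j)-\Phi_\chi(\CT_s)|
  \le e^{O(d)}\eta^{-4}d^{-s}|\CT_{s+1}|^2
  \le e^{O(d)}d^{-r}|\CT_{s+1}|^2 .
\end{equation}

\medskip
Next we express $\Phi_\chi(\CT_s)$ in terms of the neighborhood of the hub.
For a vertex $v$ of a forest $F$, let $F_v$ be the ball of radius $r$
around $v$. We define
\[
  \Theta(F,v)=\chi(\|F_v\|)\quad
  \text{if $v$ is a hub of $F$ and $F_v-v$ is tame},
\]
and $\Theta(F,v)=0$ otherwise. We claim that, on $\CG$,
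\begin{equation}\label{eq:xi}
  |\Phi_\chi(\CT_s)-\Xi|\le e^{O(d)}d^{-3d}|\CT_s|,
\end{equation}
where
\[
  \Xi=\Theta(\CT,o)+\sum_{1\le\dist(o,v)\le r}
  \big[\Theta(\CT,v)-\Theta(\CT-o,v)\big].
\]

A tame forest has $\Tr\chi(F)=O(\eta^2|F|)$, which settles the case where
there is no hub. Otherwise let $v$ be the hub. Let $F$ be $\CT_s$ or, if
$v\ne o$, $\CT_s-o$. The forest $F-v$ is tame, so by interlacing only the
largest eigenvalue of $F$ can exceed $0.97\la$. Hence
\[
  \Tr\chi(F)=\chi(\|F\|)+O(\eta^2|F|).
\]
If $\|F\|\le0.99\la$, both $\chi(\|F\|)$ and $\chi(\|F_v\|)$ are
$O(\eta^2)$. If not, the Perron eigenvector normalized to $1$ at $v$ is the
vector $\psi$ defined above, computed for $F$ at $\zeta=\|F\|$. The
Rayleigh quotient of its restriction to $F_v$ gives
\[
  0\le\|F\|-\|F_v\|\le|F|\,(50/\la)^{2r+1}.
\]
Now $|\chi'|\le1/\eta$ and $\eta^{-1}d^{-r}=d^{-3d}$. So in both cases
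$\Tr\chi(F)$ differs from $\chi(\|F_v\|)$ by at most $e^{O(d)}d^{-3d}|F|$.

If $\dist(o,v)>r$, the ball $F_v$ is the same for the two forests. The two
terms cancel, and $\Xi=0$. If $\dist(o,v)\le r$, they give the only term of
$\Xi$ which can be non-zero. When the removal of $o$ destroys the hub,
$\CT_s-o$ is tame and its contribution is negligible, in agreement with the
definition of $\Xi$. This proves Eq.~(\ref{eq:xi}).

\medskip
Outside $\CG$ we use $|\Phi_\chi|\le1$ and $|\Xi|\le|\CT_r|$. H\"older's
inequality, (c) and Eq.~(\ref{eq:good}) bound this contribution by
$e^{O(d)}d^{-1.2d}$. With Eqs.~(\ref{eq:cut}) and (\ref{eq:xi}), we get
$\E\,\Phi_\chi(\CT_j)=\E\,\Xi+O(d^{-1.1d})$.

The average of $\Xi$ can be computed exactly. Write
$\Theta=\Theta(\CT,o)$. By (b), the terms $\Theta(\CT,v)$ at distance $i$
contribute $\E[\Theta Z_i]$. Since $\CT-o$ is a Poisson number of copies of
$\CT$, the terms $\Theta(\CT-o,v)$ at distance $i$ contribute
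$\al\,\E[\Theta Z_{i-1}]$. Hence
\begin{equation}\label{eq:key}
  \E\,\Phi_\chi(\CT_j)=\E[\Theta Z_r]-(\al-1)\sum_{i=0}^{r-1}\E[\Theta Z_i]
  +O(d^{-1.1d}).
\end{equation}
This formula replaces Eq.~(\ref{eq:sub}). It remains to show that its first
term is small.

\subsection{Bounds for deep trees}

For a tame rooted tree put $\gamma=\la\,g(\la)$. If $c_i$ is the number of
closed walks of $2i$ steps from the root, then
\begin{equation}\label{eq:gamma}
  \gamma=\sum_{i\ge0}c_id^{-i}
  =\Big(1-\frac1d\sum_{\text{sons}}\gamma_{\text{son}}\Big)^{-1},
  \qquad1\le\gamma\le34 .
\end{equation}
We define
\[
  \Psi_j(\delta)=\sup_x\ \E\big[Z_j\,;\ \CT_j\text{ tame},\
  |\gamma(\CT_j)-x|\le\delta\big],
\]
so that $\Psi_j\le A^j$. We shall prove that $m$ can be chosen in such a
way that, for large $d$,
\begin{equation}\label{eq:psi}
  \Psi_j(\delta)\le\tfrac12\,\Psi_{j-m}(d^m\delta)
  \qquad\text{for }j\ge m,\ \delta\le d^{-m}.
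\end{equation}

Take two tame trees that differ only below a vertex $v$ of generation $m$.
By Eq.~(\ref{eq:gamma}),
\begin{equation}\label{eq:diff}
  \gamma_o-\gamma_o'=(\gamma_v-\gamma_v')
  \prod_u\frac{\gamma_u\gamma'_u}{d},
\end{equation}
where $u$ runs over the $m$ ancestors of $v$, and $\gamma_u$ refers to the
subtree of $u$. The product lies between $d^{-m}$ and $34^{2m}d^{-m}$.

Let $\mathcal{C}$ be the event that $\CT_m$ admits a tame continuation with
$|\gamma-x|\le d^{-m}$. We split $Z_j$ according to the ancestor $v$ in
generation $m$, and condition on everything except the descendants of $v$.
By Eq.~(\ref{eq:diff}), the condition $|\gamma_o-x|\le\delta$ confines
$\gamma_v$ to an interval of radius $d^m\delta$. So the expectation that
defines $\Psi_j(\delta)$ is at most
$\E[Z_m;\mathcal{C}]\,\Psi_{j-m}(d^m\delta)$, and we have to show that
$\E[Z_m;\mathcal{C}]\le1/2$.

Choose $m\ge4$ such that $A^{3/2}e^{3-m}\le1/4$. Then choose $V$ such that
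$\E[Z_m;|\CT_m|>V]\le1/4$ for all $\al\le A$. If $|\CT_m|\le V$, we apply
Eq.~(\ref{eq:diff}) to each vertex of generation $m$ in turn. This shows
that every tame continuation satisfies
\[
  \gamma=\sum_{i<m}c_id^{-i}+O(d^{-m}).
\]
The integers $c_1,\dots,c_{m-1}$ are bounded independently of $d$. So for
large $d$, on $\mathcal{C}\cap\{|\CT_m|\le V\}$, their values are
determined by $x$.

Exactly $Z_i$ closed walks of $2i$ steps reach generation $i$, so
$c_i-Z_i$ depends only on $\CT_{i-1}$. Thus, given $\CT_{i-1}$, the Poisson
variable $Z_i$, of mean $\al Z_{i-1}$, must take one prescribed value. The
Poisson probabilities $\pi_t(a)=e^{-t}t^a/a!$ satisfy, for $a\ge1$,
\[
  a\,\pi_t(a)\le\sqrt t,\qquad \sqrt a\,\pi_t(a)\le1,\qquad
  \pi_t(a)\le e^{-1}.
\]
We integrate from the last generation to the first. The factor $Z_m$
becomes $\al Z_{m-1}$. The first inequality turns it into
$\al^{3/2}\sqrt{Z_{m-2}}$, and the second one into
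$\al^{3/2}\mathbf{1}(Z_{m-3}\ge1)$. By the third one, each of the remaining
$m-3$ generations gives a factor $e^{-1}$. The total is at most
$A^{3/2}e^{3-m}\le1/4$, and Eq.~(\ref{eq:psi}) is proved.

Iterating it $Kd$ times, we obtain
\begin{equation}\label{eq:iter}
  \Psi_{r-1}(d^{-\ell})\le2^{-Kd}A^{5d}.
\end{equation}

\subsection{A negative contribution at $\sqrt d$}

We can now bound $\E[\Theta Z_r]$. We have $\Theta\le d^{-2d}$ unless
$\CT_r-o$ is tame and $\|\CT_r\|$ is within $\eta d^d$ of $\la$. Assume
that this is the case, and let the index $i$ run over the sons of the root.
The function $x-\sum_ig_i(x)$ vanishes at $x=\|\CT_r\|$. Its derivative is
bounded between this point and $\la$, because $|g_i'|\le50g_i/\la$ there.
Hence
\[
  \Big|\sum_i\gamma_i-d\Big|=O(\la\,\eta\,d^d)\le d^{-\ell}.
\]

We split $Z_r$ according to the ancestor in the first generation. As the
number of sons is Poisson, singling out one son gives a factor $\al$ and
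leaves the law of the other sons unchanged. The other sons must satisfy
$\sum\gamma_i\ge d-35$, and the distinguished one must fall in an interval
of radius $d^{-\ell}$ fixed by them. So
\[
  \E[\Theta Z_r]\le A^rd^{-2d}+A\,\Psi_{r-1}(d^{-\ell})\;
  \Prob\Big(\CT_r-o\text{ tame},\ \sum_i\gamma_i\ge d-35\Big).
\]
By Eq.~(\ref{eq:gamma}), $\sum_i\gamma_i\le Z_1+CZ_2/d$ with $C=34^2$. For
large $d$,
\[
  \E\,d^{\,Z_1+CZ_2/d}
  =\exp\Big(\al\big(d\,e^{\al(d^{C/d}-1)}-1\big)\Big)\le e^{2Ad},
\]
so the last probability is at most $e^{2Ad}d^{35-d}$. We choose $K$ such
that $e^{2A}A^52^{-K}\le e^{-4A}$. Then Eq.~(\ref{eq:iter}) gives
\[
  \E[\Theta Z_r]\le d^{36}e^{-4Ad}d^{-d}+e^{O(d)}d^{-2d}.
\]

On the other hand, $\Theta=1$ when $\CT$ is the star with $d$ leaves
centered at $o$. Keeping only the term $i=0$ of the sum in
Eq.~(\ref{eq:key}), we find
\[
  (\al-1)\sum_{i<r}\E[\Theta Z_i]\ge
  e^{-d}\,\frac{\al^de^{-\al(d+1)}}{d!}\ge e^{-d-A(d+1)}d^{-d}.
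\]
For large $d$ this dominates the two other terms of Eq.~(\ref{eq:key}), and
Eq.~(\ref{eq:goal}) follows.

\subsection{Hankel determinants}

To finish the proof of Theorem~\ref{th:super}, we replace $\chi$ by the
squared modulus of a polynomial, and we use many values of $d$ at once. We
now write $\eta_d$ and $z_d$. Let $d_0=\lceil c\log n/\log\log n\rceil$,
with $c$ so small that $\eta_d\ge n^{-1/4}$ for all $d$ in $[d_0,2d_0]$. For
these $d$ and for the $\al$ of the theorem, Eq.~(\ref{eq:goal}) applies
with $j=n$.

Put $f_d(x)=\eta_d/(z_d-x)$, so that $|f_d|^2=\chi$, and consider the
hermitian matrix
\[
  B_{dd'}=\E\,\Phi_{f_d\bar f_{d'}}(\CT_n),\qquad d_0\le d,d'\le2d_0 .
\]
Its diagonal entries are at most $-d_0^{-3d_0}$. For $d\ne d'$, partial
fractions and Eq.~(\ref{eq:phi}) give
\[
  |B_{dd'}|\le\frac{\eta_d+\eta_{d'}}{|\sqrt d-\sqrt{d'}|}\le d_0^{-5d_0}.
\]
So all eigenvalues of $B$ are below $-\frac12d_0^{-3d_0}$.

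Let $Q$ be the Chebyshev polynomial defined by
$Q(2\sqrt n\cos\theta)=\cos(n+1)\theta$. Then
\[
  P_d(x)=f_d(x)\Big(1-\frac{Q(x)}{Q(z_d)}\Big)
\]
is a polynomial of degree $n$. If $z_d=2\sqrt n\cos\theta$, then
$\sinh|\im\theta|\ge\eta_d/(2\sqrt n)$. Therefore
$|Q(z_d)|\ge\sinh(n^{1/4}/4)$.

Let $\Delta$ be the maximal degree of $\CT_n$. If $\Delta\le n$, the
spectra of $\CT_n$ and $\CT_n-o$ lie in $[-2\sqrt n,2\sqrt n]$. As they
interlace, $|\Phi_f|\le\sup|f|+\int|f'|$ on this interval. There $|Q|\le1$,
while $Q'$ and $f_d'$ are bounded by powers of $n$. So replacing
$f_d\bar f_{d'}$ by $P_d\bar P_{d'}$ changes $\Phi$ by at most
$e^{-n^{1/4}/5}$.

If $\Delta>n$, the change is $O(|\CT_n|(4\Delta/n)^{n+1})$. We have
$\Prob(\Delta=a)\le e^{O(a)}/a!$ for $a>n$. By (c) and the Cauchy--Schwarz
inequality, this event contributes at most $e^{O(n)}n^{-n/2}$.

Both errors are much smaller than $d_0^{-5d_0}$. By Eq.~(\ref{eq:tau}), the
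matrix $\tau(P_d\bar P_{d'})$ is therefore negative definite. So $H_n$ has
at least $d_0+1$ negative eigenvalues, and Theorem~\ref{th:super} is
proved.

\subsection{The Lyapunov exponent}

The incidence operator of $\CT$ is almost surely essentially
self-adjoint~\cite{bls}. So $g_{\CT_j}$ converges to a function $g$,
locally uniformly in the upper half-plane. Following the usage for random
operators on trees~\cite{asw}, we call $L(z)=-\E\log|g(z)|$ the Lyapunov
exponent. For a disordered chain, the Thouless formula expresses the
Lyapunov exponent as the logarithmic potential of a positive
measure~\cite{thouless}. On the Poisson tree, \emph{a formula}
\[
  L(z)=\int\log|z-x|\,d\sigma(x),\qquad\im z>0,
\]
\emph{with a positive measure $\sigma$ on the real line holds if and only
if $\al\le1$, and one can then take $\sigma=\tau_\al$.}

For $\al<1$, this is Eq.~(\ref{eq:rec}) combined with the argument that gave
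Eq.~(\ref{eq:sub}). The critical tree is finite and
$\im z\le|1/g|\le|z|+Z_1/\im z$, so the formula passes to the limit
$\al\uparrow1$.

For $\al>1$, Eq.~(\ref{eq:phi}) and dominated convergence give
\[
  \eta\,\partial_\eta L(\la+i\eta)=\lim_{j\to\infty}\E\,\Phi_\chi(\CT_j).
\]
By Eq.~(\ref{eq:goal}), this is negative at $z_d$ for large $d$. But the
potential of a positive measure increases with $\im z$.

\section{Complex connectivity}

In this section we return to the zeroes of the individual moments. The
letters $m$ and $s$ are used afresh.

\begin{theorem}\label{th:zero}
Let $w$ be the principal solution of $we^w=k/\al$. As $k\to\infty$,
uniformly for $\al$ in a compact subset of $\mathbb{C}\setminus(-\infty,0]$,
\begin{equation}\label{eq:asym}
  \mu_{2k}(\al)\sim\frac{2\,k!}{w^k\sqrt{2\pi kw}}\;
  \exp\Big(\frac kw+\al(w-1)\Big).
\end{equation}
In particular, $\mu_{2k}$ has no zero in this compact set for large $k$.
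\end{theorem}

We have $w=\log k-\log\log k-\log\al+o(1)$. So the right-hand side has
modulus $\beta_ke^{o(k)}$, where $\beta_k=(k/(e\log k))^k$. We call
\emph{negligible} a quantity bounded by $\beta_ke^{-ck}$ for some $c>0$.
We fix $A\ge1$ such that $|\al|\le A$ on the compact set, and we put
$\kappa=e^{-4A}/32$.

\subsection{Dominant walks}

A vertex is \emph{heavy} if the walk visits it at least $(1-\kappa)k$
times. A walk of $2k$ steps has at most two heavy vertices. We show that
the walks which do not have exactly one have negligible total weight, even
when each edge is given the weight $A$. For integers $xk/\log k$ with
$x\le3$, Stirling's formula gives, uniformly,
\begin{equation}\label{eq:fact}
  (xk/\log k)!=e^{xk+o(k)}.
\end{equation}

The terms $(4A)^ll^k/l!$ decrease for $l\ge2k/\log k$. By
Eqs.~(\ref{eq:moments}) and (\ref{eq:fact}), the trees with that many edges
contribute at most $\beta_k(2/e)^ke^{o(k)}$, which is negligible.

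For the other trees, we write the sum over normalized walks as a sum over
labeled trees on $q\le2k/\log k+1$ vertices, divided by $q!$. There are at
most $4^q$ degree sequences $(d_v)$, and $(q-2)!/\prod(d_v-1)!$ trees for
each of them. As $(4A)^q=e^{o(k)}$, it is enough to show, uniformly in the
tree, that the number of unwanted walks divided by $\prod(d_v-1)!$ is
negligible.

Let $xk/\log k$ be the largest degree, reached at $v$, and let $yk/\log k$
be the second largest. Multiply by $\sqrt t$ the entries of the edges at one
vertex $u$, with $1/2\le t\le2$. A closed walk then gains a factor $t$ for
each visit to $u$. The star decomposition with $a=\sqrt k$ has a remainder
of norm $O(k^{1/4})$. So the squared norm of the weighted matrix is at most
\[
  \max\Big(t\,d_u,\ \max_{u'\ne u}d_{u'}\Big)+o(k/\log k).
\]

With $t=1$, the number of all closed walks divided by $\prod(d_v-1)!$ is at
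most $\beta_k\,(x+o(1))^ke^{(1-x-y)k+o(k)}$. This never exceeds
$\beta_ke^{o(k)}$, and it is negligible unless $x\ge1/2$ and $y\le1/4$. In
that last case, we take $u=v$ and $t=1/2$: for the walks in which $v$ is
not heavy, the bound improves by a factor $2^{-\kappa k}$. Then we take
$u\ne v$ and $t=2$: for the walks in which $u$ is heavy, it improves by a
factor $2^{-(1-\kappa)k}$. This proves the claim.

Let $a_{k,m}(\al)$ be the part of $\mu_{2k}$ due to walks that visit their
starting point $m$ times. By shifting the origin of time, the total weight
of the pairs formed by a walk and a vertex visited $m$ times is
$2k\,a_{k,m}/m$. Hence, up to a negligible error, $\mu_{2k}$ is equal to
\begin{equation}\label{eq:main}
  \sum_{0\le j\le\kappa k}\frac{2k}{k-j}\;a_{k,k-j}(\al).
\end{equation}

\subsection{Generating function}

Let $\gamma(u)=\sum_ic_iu^i$ be the formal series counting the closed walks
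from the root of $\CT$. We cut a walk into its excursions from the root and
use the Poisson law of the sons. This gives the identity between
polynomials in $\al$
\[
  a_{k,m}=m!\,[s^m][u^{k-m}]\,
  \exp\big(\al(\E\,e^{s\gamma(u)}-1)\big),
\]
where the brackets extract coefficients. Write
$\E\,e^{s\gamma(u)}=e^s\big(1+\sum_{i\ge1}p_i(s)u^i\big)$, so that
$p_1=\al s$.

A sequence of $h$ non-empty closed walks is one closed walk with $h-1$ cuts.
So $\E\,[u^i](\gamma-1)^h$ is a polynomial in $\al$ whose coefficients are
non-negative and at most those of $\binom{i-1}{h-1}\mu_{2i}$. Also,
Eq.~(\ref{eq:moments}) gives $\mu_{2i}(A)\le i!\,t^{-i}\exp(4Ae^t)$ for all
$t>0$, and we take $t=\log i$. Therefore, for $i\ge2$,
\begin{equation}\label{eq:pi}
  |p_i(s)|\le\mu_{2i}(A)\sum_h\frac{(i|s|)^h}{h!^2}
  \le\Big(\frac{e^{4A}\,i}{\log i}\Big)^ie^{2\sqrt{i|s|}} .
\end{equation}

We define $b_i$ and $q_j$ by
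\[
  b_i=\al e^sp_i(s)\,(s/k)^i,\qquad
  \sum_jq_ju^j=\exp\Big(\sum_{1\le i\le\kappa k}b_iu^i\Big).
\]
Let $X=k/\Gamma$, where $\Gamma$ is a Gamma variable of parameter $k$, so
that $\E X^j=k^j(k-j-1)!/(k-1)!$. Cauchy's formula turns
Eq.~(\ref{eq:main}) into
\begin{equation}\label{eq:contour}
  \frac{2\,k!}{2\pi i}\oint\frac{ds}{s^{k+1}}\,e^{\al(e^s-1)}\,U(s),
  \qquad U(s)=\E\sum_{j\le\kappa k}q_jX^j .
\end{equation}
We integrate on the boundary of the region $|s|\le2\log k$,
$\re s\le\re w$.

On this contour $|\al e^s|\le2k/\log k$, so that $b_1=O(\log k)$. By
Eq.~(\ref{eq:pi}),
\[
  2^i|b_i|\le k\,e^{2\sqrt{2i\log k}}
  \Big(\frac{4e^{4A}\,i\log k}{k\log i}\Big)^i .
\]
The bracket is $k^{-1+o(1)}$ for $2\le i\le10$, at most $k^{-1/2+o(1)}$ for
$i\le\sqrt k$, and at most $1/4$ for $\sqrt k<i\le\kappa k$. Hence
\[
  \sum_{2\le i\le\kappa k}2^i|b_i|=o(1),\qquad
  \sum_j2^j|q_j|\le k^{O(1)} .
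\]

When $|X-1|\le k^{-1/3}$, the truncation of the sum in $U$ has an
exponentially small effect, and the sum is $e^{b_1}(1+o(1))$. The opposite
event has probability at most $e^{-ck^{1/3}}$, and $\E X^{2j}\le4^j$ for
$j\le\kappa k$. By the Cauchy--Schwarz inequality, its contribution is
smaller than any power of $1/k$. As $|e^{b_1}|\ge k^{-O(1)}$, we conclude
that, uniformly on the contour,
\[
  U(s)=(1+o(1))\exp(\al^2s^2e^s/k).
\]
In particular, $|U|$ lies between two fixed powers of $k$.

\subsection{Saddle point}

What remains is the classical computation for the Bell numbers~\cite{db},
with a complex parameter. On the circular part of the contour, the
integrand is smaller than at $s=w$ by a factor $2^{-k+o(k)}$. On the
vertical part put $s=w+it$. The modulus of $s^{-k}\exp(\al e^s)$, divided by
its value at $w$, is $e^{f(t)}$ with
\[
  f(t)=\frac k{|w|}\big(\cos(t-\vartheta)-\cos\vartheta\big)
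  -\frac k2\log\Big(1+\frac{t^2+2t\,\im w}{|w|^2}\Big).
\]
Here $\vartheta=\arg w=O(1/\log k)$. Because $\al$ stays away from the
negative axis, $|\im w|\le\pi-\delta$ for some fixed $\delta\in(0,1)$.

We have $f(0)=f'(0)=0$, and $f''\le-ck/\log k$ for $|t|\le1$. For
$1\le|t|\le2\pi-\delta$, the first term is at most $-ck/\log k$ and the
second one is $O(k/\log^2k)$. For $|t|\ge2\pi-\delta$, the first term is at
most $O(k/\log^3k)$ and the second one is at most $-ck/\log^2k$.

So only the range $|t|\le k^{-2/5}$ contributes to Eq.~(\ref{eq:contour}).
There $U\sim e^{\al w}$, and
\[
  \al e^s-k\log s=\frac kw-k\log w
  -\frac{t^2}2\Big(\frac kw+\frac k{w^2}\Big)+o(1).
\]
The Gaussian integral gives Eq.~(\ref{eq:asym}), and
Theorem~\ref{th:zero} is proved.

\section{Conclusion}

We have asked whether the addition of a vertex to a sparse random graph
increases the average number of eigenvalues everywhere. For the increments
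$\nu_k$, the results are:
\begin{itemize}
\item They are the moments of a positive measure exactly when $\al\le1$. So
for each $\al>1$, a finite part of the table $\CI_{k,l}$ certifies that the
graph is supercritical.
\item Their Hankel determinants $D_n$ do not vanish on $(0,1]$. For large
$n$, a growing number of their zeroes lie between $1$ and
$1+n^{-c/\log\log n}$.
\item The Lyapunov exponent of the Poisson tree is the potential of a
positive measure exactly when $\al\le1$.
\end{itemize}
For the moments themselves:
\begin{itemize}
\item The complex zeroes of $\mu_{2k}$ have no accumulation point outside
the half-line $\al\le0$. In particular they approach neither $\al=1$ nor
$\al=e$.
\end{itemize}

We have only an upper bound on the distance from the first positive zero of
$D_n$ to the threshold. It would be interesting to know whether this
distance is a power of $n$, and with which exponent. We also do not know
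whether the zeroes of $D_n$ accumulate at every point of $[1,\infty)$.

\end{document}
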